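# A SHORT PROOF OF CONVERGENCE FOR CUTTING-PLANE METHODS THAT DISCARD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Topkis's convergence theorem for cutting-plane algorithms that may discard constraints after every subproblem. The theorem concerns a continuous, uniformly concave objective on a closed convex subset of $E^n$, possibly unbounded. Maxima are assumed to be attained on nonempty closed subsets, and the cuts come from a limiting cutting-plane function. The proof consists of two midpoint comparisons and uses no auxiliary lemma. With one paragraph changed, it also covers strictly quasi-concave objectives. Topkis's $O(1/k)$ rate is rederived for a compact domain, a Lipschitz strongly concave objective, a concave constraint with a Slater point, and sufficiently deep cuts of bounded slope.

---

The problem is to maximize $f$ over $S$, where $\emptyset\ne S\subseteq T\subseteq E^n$. Following Topkis [10], the standing assumptions are that $S$ and $T$ are closed, that $f$ is real-valued and continuous on $T$, and that each nonempty closed subset of $T$ contains a point maximizing $f$ over that subset.

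The algorithm works with polyhedra $T_k\supseteq S$, starting from $T_0=E^n$. Step $k$ finds a maximizer $x_k$ of $f$ over $T_k\cap T$ and halts if $x_k\in S$. Otherwise it may discard any of the half-spaces defining $T_k$, provided that the resulting polyhedron $S_k$ still has $x_k$ as a maximizer of $f$ over $S_k\cap T$. It then chooses a closed half-space $H_k\supseteq S$ that excludes $x_k$, and puts $T_{k+1}=S_k\cap H_k$. When $T$ is convex, the construction has the following property.

(P) *The point $x_k$ maximizes $f$ over the convex set $S_k\cap T$, and this set contains $S$ and $x_{k+1}$.*

The main result of [10], its Theorem 8, is that the iterates converge to the optimum when $T$ is convex, $f$ is uniformly concave, and the cuts come from a limiting cutting-plane function. Section 1 proves this in full. Section 2 treats the rate, Section 3 weakens the hypothesis on $f$, and Section 4 compares the proof with earlier ones and records what is borrowed.

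## 1. THE CONVERGENCE THEOREM

The condition on the cuts is Zangwill's [13], in the form used in [10]. Assign to each $x\in T\setminus S$ a pair $(a(x),b(x))\in E^n\times E^1$ such that $H(x)=\{y: a(x)\cdot y\ge b(x)\}$ contains $S$. This assignment is a *limiting cutting-plane function* if

(i) it is bounded on bounded subsets of $T\setminus S$, and

(ii) $\bar a\cdot u<\bar b$ whenever points $z_i\in T\setminus S$ satisfy $z_i\to u\in T\setminus S$ and $(a(z_i),b(z_i))\to(\bar a,\bar b)$.

The cuts of Kelley [6] and Veinott [11] are the standard examples.

A function $f$ is *uniformly concave* [7] on a convex set $T$ if, for some positive nondecreasing function $\delta$ on $(0,\infty)$ and all distinct $x,y\in T$,

$$f\big(\tfrac12(x+y)\big)\ \ge\ \tfrac12f(x)+\tfrac12f(y)+\delta(|x-y|). \tag{1}$$

In particular,

$$y\ne x\ \text{ and }\ f(x)\ge f\big(\tfrac12(x+y)\big)\quad\text{imply}\quad f(y)<f(x). \tag{2}$$

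**Theorem 1** (Topkis):

Let $T$ be convex, let $f$ be uniformly concave on $T$, and let $H_k=H(x_k)$ for a limiting cutting-plane function. Then $f$ has exactly one maximizer over $S$, and the algorithm either halts there or generates a sequence converging to it.

**Proof:**

If the algorithm halts at $x_k$, then $x_k\in S$ maximizes $f$ over the convex set $T_k\cap T\supseteq S$, and (2) shows that it is the only maximizer. Suppose that it does not halt. By (P), the values $f(x_k)$ are nonincreasing and bounded below, and

$$f(x_k)\ge f\big(\tfrac12(x_k+y)\big)\qquad\text{for all } y\in S\cup\{x_{k+1}\}. \tag{3}$$

*The iterates are bounded.* They all lie in one level set $L(\alpha)=\{x\in T: f(x)\ge\alpha\}$. If $L(\alpha)$ is unbounded, then so is $L(\alpha+\delta(1))$, since by (1) it contains the midpoint of any two points of $L(\alpha)$ at distance at least $1$ (fix one and send the other to infinity). Repeating this would make $f$ unbounded above on $T$, whereas $f\le f(x_0)$.

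*Every limit point is the optimum.* Let $u$ be a limit point of $\{x_k\}$. By boundedness and (i), there is a subsequence of indices along which

$$x_k\to u,\qquad x_{k+1}\to v,\qquad (a(x_k),b(x_k))\to(\bar a,\bar b),$$

with $u,v\in T$. Taking limits in (3) and applying (2) gives

$$f(y)<f(u)\qquad\text{for all } y\in S\cup\{v\}\text{ other than } u. \tag{4}$$

Both $f(u)$ and $f(v)$ equal the limit of the monotone sequence $\{f(x_k)\}$, so (4) forces $v=u$. The inequalities $a(x_k)\cdot x_{k+1}\ge b(x_k)$ therefore yield $\bar a\cdot u\ge\bar b$, and $u\in S$ by (ii). Now (4) says that $u$ is the unique maximizer of $f$ over $S$. A bounded sequence with only one limit point converges. //

## 2. THE ARITHMETIC RATE

The function $f$ is *strongly concave* if (1) holds with $\delta(r)=\gamma r^2$ for some $\gamma>0$. The next result is Theorem 9 of [10], with the same constants. There $f$ is differentiable and $M$ is the maximum of $|\nabla f|$ on $T$. The proof follows the plan of Topkis and of Levitin and Polyak [7], but it does not need to show that the newest cut is active at the next iterate.

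**Theorem 2:**

Let $T$ be compact and convex, and let $f$ be strongly concave on $T$ with constant $\gamma$ and Lipschitz constant $M$. Let $S=\{x\in T:G(x)\ge0\}$, where $G$ is continuous and concave on $T$ and $G(t)>0$ for some $t\in T$. Suppose that each cut has the form

$$H_k=\{y:\ell_k(y)\ge0\}\supseteq S,\qquad \ell_k(y)=G(w_k)+\mu_k\cdot(y-w_k),$$

where $w_k$ lies on the segment from $t$ to $x_k$, $G(w_k)\le\varepsilon G(x_k)$, and $|\mu_k|\le K$, for fixed $\varepsilon\in(0,1]$ and $K>0$. Put $B=\max_{y\in T}|y-t|$ and $c=\varepsilon G(t)/(KBM)$, and let $\bar x$ be the maximizer of $f$ over $S$. Then every iterate $x_k$ with $k\ge1$ satisfies

$$f(x_k)-f(\bar x)\le\frac1{2\gamma c^2k},\qquad |x_k-\bar x|\le\frac1{2\gamma c\sqrt k}.$$

**Proof:**

If $x_k\in S$ then $x_k=\bar x$, so assume that $x_0,\dots,x_k\notin S$. For $j\le k$, (1) and (3) give

$$f(x_j)-f(y)\ge2\gamma|x_j-y|^2\qquad\text{for } y\in S\cup\{x_{j+1}\}. \tag{5}$$

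In particular, $D_j=f(x_j)-f(\bar x)$ is positive. Fix $j<k$ and write $g=-G(x_j)>0$.

The affine function $\ell_j$ is nonnegative at $t$ and at most $-\varepsilon g$ at $w_j$, so it is at most $-\varepsilon g$ at $x_j$. It is nonnegative at $x_{j+1}$. Hence $K|x_{j+1}-x_j|\ge\varepsilon g$.

By the concavity of $G$, the point $z=x_j+\frac{g}{g+G(t)}(t-x_j)$ is in $S$. Hence $D_j\le f(x_j)-f(z)\le MBg/G(t)$.

Together these bounds give $|x_{j+1}-x_j|\ge cD_j$, and so by (5)

$$D_j-D_{j+1}\ge2\gamma c^2D_j^2\ge2\gamma c^2D_jD_{j+1}.$$

Dividing by $D_jD_{j+1}$ and summing over $j<k$ gives $1/D_k\ge2\gamma c^2k$, which is the first assertion. The second follows from (5) with $j=k$ and $y=\bar x$. //

## 3. A WEAKER HYPOTHESIS AND TWO EXAMPLES

Call $f$ *strictly quasi-concave* on a convex set $T$ if $f(z)>\min\{f(x),f(y)\}$ whenever $z$ lies strictly between distinct points $x,y\in T$. A continuous uniformly concave function has this property. Indeed, each inner point of a segment is the midpoint of two other points of the segment, so by (1) the minimum over the segment is attained only at an end.

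**Theorem 3:**

Under the standing assumptions, Theorem 1 remains true with "strictly quasi-concave" in place of "uniformly concave."

**Proof:**

Implication (2) still holds, so only the boundedness of $\{x_k\}$ needs a new argument. Fix $y\in S$, and suppose that along a subsequence $|x_k-y|\to\infty$ and $d_k=(x_k-y)/|x_k-y|\to d$. For each $s\ge0$, the point $y+sd_k$ eventually lies on the segment from $y$ to $x_k$, and hence in $S_k\cap T$. The ray $R=\{y+sd:s\ge0\}$ is therefore a closed subset of $T$. Let $y+sd$ maximize $f$ over $R$.

For large $k$ in the subsequence, $y+(s+1)d_k$ lies strictly between $y+sd_k$ and $x_k$, and $f(x_k)\ge f(y+sd_k)$ by (P). Thus $f(y+(s+1)d_k)>f(y+sd_k)$. In the limit, $y+(s+1)d$ is a second maximizer over $R$, contrary to (2). //

The relevant level set can be unbounded in Theorem 3. Take $T=E^1$, $S=(-\infty,0]$, $f(x)=xe^{-x}$, and $(a(x),b(x))=(-1,0)$. Since $f$ increases strictly up to $1$ and decreases strictly afterwards, all the hypotheses hold. Yet $\{x:f(x)\ge\max_Sf\}=[0,\infty)$.

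Strictness cannot simply be omitted. Take $T=[-1,1]$, $S=\{0\}$, $f\equiv0$, and $(a(x),b(x))=(-x,0)$. With $S_k=E^1$ for all $k$, the algorithm may generate $x_k=(-1)^k$, which has no feasible limit point.

## 4. RELATED WORK

Topkis [10] obtains his Theorem 8 from five other results:

- an optimality criterion (Theorem 1);
- a feasibility criterion and its corollary (Theorem 2 and Corollary 6);
- a telescoping series in $\delta$ showing that consecutive iterates approach one another (Lemma 7);
- a bound on level sets, obtained by maximizing over a sphere and estimating along segments (Theorem 10).

He also uses the convexity of $S$, and the concavity of $f$ at points other than midpoints. Section 1 keeps two of his ideas, namely the midpoint comparison (3) and the passage to the limit in the cut. The level-set theorem is replaced by the step from $L(\alpha)$ to $L(\alpha+\delta(1))$. The single inequality (4) then gives $v=u$, optimality, and uniqueness. No series is summed, and neither of the two further convexity facts is needed.

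Constraint dropping was developed further by Eaves and Zangwill [4], Hogan [5], and Blankenship and Falk [1]. Using strictness on a limit of pairs of consecutive iterates is a standard device in compact settings, and I do not claim it. I recall it from that literature, and it also appears in coordinate descent [3, Proposition 4]. Combettes [2] treats outer approximation in Hilbert space, assuming uniform convexity on a bounded level set. My descriptions of [1, 2, 4, 5] are from memory. As I know them, those treatments take compactness or boundedness as a hypothesis, so they need a separate level-set theorem to reach Theorem 1.

That uniformly convex functions have bounded level sets is classical; see Zălinescu [12] for their growth properties. I know no source for the argument given in Section 1, though one so elementary may be folklore. The passage to a limiting direction in Theorem 3 is the usual recession technique [9, Section 8]. I have not seen it applied there, as here, to bound the iterates when the level sets may be unbounded.

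For more structured problems, Pang [8] proves an $O(1/k)$ rate for a method that keeps two half-spaces, and Zhou, Gupta and Udell [14] analyze a limited-memory form of Kelley's method for composite convex and submodular objectives.
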